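\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{assumption}{ASSUMPTION}
\newtheorem{lemma}{LEMMA}
\newtheorem{theorem}{THEOREM}
\newtheorem{proposition}{PROPOSITION}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\PI}{\mathcal P_{\mathrm I}}
\newcommand{\PII}{\mathcal P_{\mathrm{II}}}
\allowdisplaybreaks

\title{The Price of Source-Agnostic Stopping Rules\\ for Contextual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stopping rule for contextual learning is source-agnostic if its precision guarantee holds under every adaptive sampling process. We determine what this requirement costs. Consider $m$ contexts, a small tolerance $\delta$, and two nearly equivalent actions. A rule that has to be valid only on predetermined logs certifies a policy after order $\sqrt m/\delta^2$ observations. We prove that every source-agnostic rule needs order $m/\delta^2$ observations on some predetermined log. An explicit source-agnostic rule shows that the factor $\sqrt m$ is essentially the worst possible over all logs and instances. The cause is an exact failure of identification: by adaptively discontinuing a few contexts, without altering or withholding any outcome, a sampler can make all data beyond a short initial stage uninformative about whether the actions differ. If the two actions are always sampled together, the optimal order becomes $m^{2/3}/\delta^2$. The three orders are sharp up to constants, under both the context-wise and the aggregate precision criterion.

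\emph{Key words:} contextual learning, stopping rules, adaptive sampling, identification, sample complexity
\end{abstract}

\section{Introduction}

A firm that personalizes a decision must eventually declare that its policy is good enough. The evidence often mixes operating records, simulation runs and live pilots, and the analyst may not know why each observation was collected. \citet{Ding} therefore ask for stopping rules that are \emph{source-agnostic}: the guarantee should hold for every sampling process adapted to the observations. The generalized likelihood ratio (GLR) rules of best-arm identification are built to the same standard.

The rules of \citet{Ding} bound the error in each context separately. Those authors note that this is conservative when contexts are numerous, and their Appendix A argues informally that GLR tests cannot share an error budget across contexts. This raises a basic question. Is the inability to pool evidence a defect of one statistic, or is it the price of being source-agnostic? For a single stream of observations, validity under arbitrary sampling costs only an iterated logarithm, so one might expect the price to be small.

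We show that the price is polynomial in the number of contexts, and we find its order. It appears when the actions are nearly equivalent. A good policy is then easy to find, and the difficulty lies in proving that further personalization is not worthwhile. Table~\ref{tab} summarizes the answer.

\begin{table}[h]
\centering
\caption{Optimal order of the number of observations (Theorem~\ref{thm:rates}).}
\label{tab}
\begin{tabular}{llc}
\toprule
The guarantee must hold under & The rule is evaluated on & Observations\\
\midrule
every predetermined log & predetermined logs & $m^{1/2}/\delta^2$\\
every sampling rule & predetermined logs with paired actions & $m^{2/3}/\delta^2$\\
every sampling rule & predetermined logs & $m/\delta^2$\\
\bottomrule
\end{tabular}
\end{table}

In every row, the data on which the rule is evaluated are collected without adaptivity. The extra observations pay for the possibility that they might have been collected adaptively.

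We make four contributions.

First, we prove an exact non-identification result (Lemma~\ref{lem:mimic}). After a short initial stage, a population with appreciable treatment effects and adaptive attrition generates the same law as a population with negligible effects and random attrition.

Second, we deduce that every source-agnostic rule loses a factor of order $\sqrt m$ on some predetermined log (Theorem~\ref{thm:lower}). The rule may know the variances, randomize, and use the order of the observations.

Third, we give a source-agnostic rule that loses essentially no more than this factor, for any log, instance and context distribution (Theorem~\ref{thm:upper}). It treats the contexts one at a time. Context-wise certification is thus optimal in the worst case, although it gives up the whole benefit of pooling.

Finally, we show which features of a log reduce the price. Pairing the actions lowers it to $m^{1/6}$, which we attain with a new short-memory statistic (Theorem~\ref{thm:rates}). Better overlap lowers it gradually (Theorem~\ref{thm:overlap}).

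\section{Literature Review}

Three lines of research are relevant.

\paragraph{Contextual bandits and contextual ranking and selection.}
\citet{Shen} give guarantees tied to a particular design, and \citet{Simchi} study a context-wise criterion as the error probability vanishes. For unrestricted policies, \citet{Li} show that order $m/\delta^2$ observations are necessary in the worst case and sufficient up to logarithms. \citet{Shah} treat unequal context probabilities under simple regret. These lower bounds do not distinguish source-agnostic rules from other rules. Ours holds on instances where every policy is good and $\sqrt m/\delta^2$ observations would otherwise suffice.

\paragraph{Sequential stopping and inference from adaptive data.}
GLR thresholds that are valid for all sampling rules were developed by \citet{GK}, \citet{KK} and \citet{Jourdan}. Adaptive sampling biases sample means \citep{Shin}, and reweighting with known assignment probabilities can restore asymptotic inference \citep{Hadad}. \citet{Khamaru} prove minimax lower bounds for linear regression with adaptively chosen covariates. Their loss is incurred on adaptive data, whereas ours is incurred on predetermined data.

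\paragraph{Pooling and informative dropout.}
The $\sqrt m$ rate is the classical rate of Gaussian signal detection \citep{Ingster}. Related savings appear in identity testing \citep{VV} and in estimating an optimal policy value \citep{Kong}. \citet{DKS} show that such savings can disappear when an adversary corrupts observations. Here no observation is corrupted. Dropout that depends on a latent effect was studied by \citet{Wu}, and \citet{Molenberghs} show that informative missingness has a missing-at-random counterpart with the same fit. That counterpart changes the outcome model, whereas ours keeps the Gaussian model in both populations. \citet{AGT} use the likelihood principle to justify empirical Bayes methods for many adaptive experiments. Such reasoning needs the sampling rule to carry no information about the means beyond the data, which source-agnostic validity does not assume.

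Section~\ref{sec:form} states the problem. Section~\ref{sec:price} determines the worst-case price, Section~\ref{sec:struct} treats structured logs, and Section~\ref{sec:concl} concludes. The proofs are in the appendix and do not rely on the results of \citet{Ding}.

\section{Problem Formulation}\label{sec:form}

There are $m$ contexts with known probabilities $p(x)>0$, and $k\ge2$ actions. An \emph{instance} specifies a mean $y(x,a)\in\mathbb R$ and a variance $\sigma^2(x,a)$ for each context-action pair.

\begin{assumption}
The $i$th observation of $(x,a)$ is $Y_{x,a,i}\sim\mathcal N(y(x,a),\sigma^2(x,a))$, and these variables are independent.
\end{assumption}
\begin{assumption}
The variances are unknown but are at most one.
\end{assumption}

Our lower bounds use only unit variances, so they also apply when the variances are known.

A \emph{sampling rule} chooses the next pair, or halts, as a function of the earlier observations and independent randomization. A \emph{log} is a finite, predetermined sequence of pairs. A \emph{stopping rule} consists of a stopping time $\tau$ and a policy $\hat\pi$ chosen at that time. It sees the ordered data and may randomize, but it is not told the sampling rule. We set $\tau=\infty$ if it has not stopped when the data end.

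Write $\ell(x,a)=\max_b y(x,b)-y(x,a)$ and $R(\pi)=\sum_xp(x)\ell(x,\pi(x))$. We use the two precision criteria of \citet{Ding}:
\[
\PI:\ \sum_xp(x)\,\Pb\big(\tau<\infty,\ \ell(x,\hat\pi(x))>\delta\big)\le\alpha,
\qquad
\PII:\ \Pb\big(\tau<\infty,\ R(\hat\pi)>\delta\big)\le\alpha .
\]
A stopping rule is \emph{valid} under a sampling rule if the chosen criterion holds for every instance. It is \emph{log-valid} if it is valid under every log, and \emph{source-agnostic} if it is valid under every sampling rule. It \emph{succeeds} on a given log and instance if $\Pb(\tau<\infty)\ge1/2$.

We describe our rules for $\PII$. For $\PI$ they are run with $(\alpha\delta/2,\alpha/2)$ in place of $(\delta,\alpha)$. This suffices because a policy with $R\le\alpha\delta/2$ has loss above $\delta$ on contexts of total probability at most $\alpha/2$.

Except in Theorem~\ref{thm:upper}, we take $k=2$ and $p(x)=1/m$. The \emph{effect} in context $x$ is $\Delta_x=y(x,1)-y(x,2)$, and we write $D_{x,i}=Y_{x,1,i}-Y_{x,2,i}$. An instance is \emph{flat} if
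\[
\frac1m\sum_x\Delta_x^2\le\kappa^2\delta^2 .
\]
Here $\kappa$ is any fixed number in $(0,1/10]$ for $\PII$, or in $(0,\alpha/20]$ for $\PI$.

Let $N(x,a)$ count the observations of $(x,a)$, and let $N_x=\min_aN(x,a)$. The \emph{effective size} of a log is the power mean
\[
n_\gamma=\Big(\frac1m\sum_xN_x^{-\gamma}\Big)^{-1/\gamma},
\]
which we set to zero if some $N_x<2$. It equals $n$ when all counts equal $n\ge2$, and a log always has at least $2mn_\gamma$ observations. At most a fraction $u^\gamma$ of the contexts have $N_x\le un_\gamma$, so $\gamma$ measures how much overlap is demanded.

Throughout, $0<\alpha\le1/10$ and $\gamma>3/4$ are fixed. Unless stated otherwise, $c,C>0$ and the constants in $\asymp$ depend only on $(\alpha,\kappa,\gamma)$. We write $\log_+u=\max\{\log u,0\}$, and $\phi_q$ is the density of $\mathcal N(0,1/q)$.

\paragraph{An example: a historical log followed by a pilot.}
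Let all variances be one. In each context, the incumbent action has mean $y_1\sim\mathcal N(0,1)$ and has been observed $n$ times. Its posterior is $\mathcal N(\hat y,1/q)$ with $q=n+1$. A new action with mean $y_2$ is then piloted in most contexts. Compare two situations.
\begin{itemize}
\item The new action has no effect, so $y_2=y_1$. Each context joins the pilot independently with probability $e^{-q\epsilon^2/2}$.
\item The new action has mean $y_2=y_1\pm\epsilon$, with a fair sign. A context joins the pilot with probability $1/\cosh(q\epsilon(y_2-\hat y))$.
\end{itemize}
In the second situation, the density of $y_2$ given the history is
\[
\phi_q(y_2-\hat y)\,e^{-q\epsilon^2/2}\cosh(q\epsilon(y_2-\hat y)).
\]
Selection cancels the last factor. The two situations therefore give exactly the same law for all observed data, however many contexts there are and however long the pilot runs. Omitting one percent of the contexts conceals effects of size $0.14/\sqrt{n+1}$ in all of them.

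The second selection probability involves $y_2$, as it might if the pilot were planned with a calibrated simulator. For each fixed instance it is an ordinary function of past data, so a source-agnostic rule must be valid under it.

\section{The Price of Source-Agnostic Stopping}\label{sec:price}

We first give a log-valid benchmark. We then extend the example to show that no source-agnostic rule can keep up with it, and finally bound the loss from above.

\subsection{Pooling on Predetermined Logs}

Let $n=\lceil150/(\alpha\delta^2\sqrt m)\rceil$, and wait until $n_\gamma\ge n$ for the first time. Put $M_x=\min\{N_x,n\}$. Let $U_x$ and $U_x'$ be the averages of the first and second blocks of $\lfloor M_x/2\rfloor$ differences $D_{x,i}$, and define
\[
Q=\sum_xM_x^{2/3}U_xU_x',\qquad S=\sum_xM_x^{-2/3}.
\]
The rule $\tau^{\rm log}$ stops at this time, with any policy, if
\begin{equation}\label{eq:logrule}
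S\big(2Q+24\sqrt S/\alpha\big)\le m^2\delta^2 .
\end{equation}
Otherwise it never stops. This is a standard weighted quadratic test, with the exponent $2/3$ familiar from \citet{VV}. To ensure termination, one can split $\alpha$ between it and the rule of Section~\ref{sec:cw}.

\begin{proposition}\label{prop:log}
Let $\delta\le m^{-1/4}$. The rule $\tau^{\rm log}$ is log-valid. On a flat instance and a log whose effective size reaches $n$, it stops at that time with probability at least $1-\alpha$.
\end{proposition}

\subsection{Attrition That Conceals Effects}\label{sec:mimic}

In the example, omitted contexts have no observation of the new action, so no valid rule could succeed under $\PII$. To obtain a separation, we spread the attrition over many scales and leave every pair well observed.

Consider one context with unit variances. Draw $y_2\sim\mathcal N(0,1)$ and, independently, draw $\Delta=y_1-y_2$ from one of two distributions $G$ and $H$. Put $n_j=2^jn_0$. Stage $0$ observes each action $n_0$ times. Stage $j\in\{1,\dots,J\}$ observes only action $a_j$, until its count reaches $n_j$. Here $a_j=1$ for odd $j$ and $a_j=2$ for even $j$.

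Before each stage $j\ge1$, the context may be dropped permanently. Its \emph{record} consists of its last stage and all its observations. Under \emph{random attrition}, a surviving context enters stage $j$ with probability $e^{-h_j}$, independently of everything else. Define
\[
\eta(q)=\sup_{v\in\mathbb R}\Big|\log\frac{(G*\phi_q)(v)}{(H*\phi_q)(v)}\Big| .
\]

\begin{lemma}\label{lem:mimic}
Suppose that $h_j\ge2\eta(n_j)$ for $1\le j\le J$. There is an adaptive attrition rule with the following properties.
\begin{enumerate}
\item[(a)] The probability that a surviving context enters stage $j$ lies in $[e^{-2h_j},1]$. It depends only on $(y_1,y_2)$ and on observations already made.
\item[(b)] Given the stage-$0$ observations, the record has the same law under $H$ with adaptive attrition as under $G$ with random attrition.
\end{enumerate}
\end{lemma}

The idea is that stage $j$ can reveal only the mean of $a_j$. The sampler therefore needs to correct only one marginal of the posterior at a time. Let $W_j$ be the likelihood ratio of $G$ to $H$ for an observer who sees the data and is also told $y_{a_j}$. The sampler continues with probability $e^{-h_j}W_j/W_{j-1}$. This undoes the previous correction and applies the next one.

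The next lemma supplies two populations for which very little attrition is needed. They share a rare heavy-tailed component, which keeps their likelihood ratio uniformly close to one.

\begin{lemma}\label{lem:ratio}
Let $0<\beta<1$, and let $F_\epsilon$ have density $\frac3{2\epsilon}(1+|v|/\epsilon)^{-4}$. Under both $G$ and $H$, draw $\Delta$ from $F_\epsilon$ with probability $\beta$. Otherwise, set $\Delta=0$ under $G$ and $\Delta=\pm\epsilon$ with a fair sign under $H$. Then $\E_G\Delta^2=\beta\epsilon^2$ and
\[
\chi^2(H*\phi_q\,\|\,G*\phi_q)\le\cosh(q\epsilon^2)-1 .
\]
Moreover, $\eta(q)\le C_\beta\,q\epsilon^2\log(1/(q\epsilon^2))$ whenever $q\epsilon^2\le c_\beta$, where $c_\beta,C_\beta>0$ depend only on $\beta$.
\end{lemma}

\subsection{A Lower Bound for Every Source-Agnostic Rule}

\begin{theorem}\label{thm:lower}
Let $\gamma<1$, $m\ge C$ and $\delta\le cm^{-1/4}$, and adopt either criterion. For every source-agnostic rule $\tau$, there are a flat instance with unit variances and a log with $n_\gamma\ge c/\delta^2$ on which
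\[
\Pb(\tau<\infty)\le\frac25,
\qquad\text{whereas}\qquad
\Pb\Big(\tau^{\rm log}\le\frac{C\sqrt m}{\delta^2}\Big)\ge\frac9{10}.
\]
In particular, with probability at least $3/5$, the rule $\tau$ has not stopped after $cm/\delta^2$ observations.
\end{theorem}

The two rules read the same stream. The log and instance are drawn from a distribution that does not depend on $\tau$, and on average fewer than one percent of the contexts are ever dropped. The condition on $\delta$ describes the range in which $\sqrt m/\delta^2$ observations are enough to visit every context.

\subsection{A Matching Source-Agnostic Rule}\label{sec:cw}

Now let $k$ and $p$ be arbitrary. We use the confidence width of the MOSS algorithm \citep{AB}:
\[
w_x(n)=2\sqrt{\frac1n\log_+\frac1{nd_x^2}},
\qquad d_x=\frac{\alpha\delta}{96\sqrt k\,m\,p(x)} .
\]
Once every pair has been observed, let $\overline Y_t(x,a)$ and $N_t(x,a)$ be the current sample means and counts, and put
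\[
r_t(x)=\min_a\max_{b\ne a}\Big[\overline Y_t(x,b)-\overline Y_t(x,a)+w_x(N_t(x,b))+w_x(N_t(x,a))\Big]_+ .
\]
The rule $\tau^{\rm cw}$ stops when $\sum_xp(x)r_t(x)\le\delta/2$ and selects a minimizing action in each context.

\begin{theorem}\label{thm:upper}
Adopt criterion $\PII$.
\begin{enumerate}
\item[(a)] The rule $\tau^{\rm cw}$ is source-agnostic.
\item[(b)] Fix an instance with unit variances and a log with counts $N(x,a)$. Suppose that some rule, valid under this one log, succeeds on them. Then, under any sampling rule and with probability at least $1-\alpha$, the rule $\tau^{\rm cw}$ stops on this instance by the time every pair has $KN(x,a)$ observations, where
\[
K=C_0\big(\sqrt m\log(k/\alpha)+\log_+(1/\delta)\big)
\]
and $C_0$ is a universal constant.
\item[(c)] If $k=2$ and $p$ is uniform, $\tau^{\rm cw}$ always stops by the time $n_\gamma\ge C/\delta^2$.
\end{enumerate}
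\end{theorem}

The competitor in (b) may be tailored to both the log and the instance. For fixed $k$ and $\alpha$, we have $K=O(\sqrt m)$ whenever $\delta\ge e^{-\sqrt m}$.

No source-agnostic rule satisfies (b) with $K=o(\sqrt m)$. To see this, take $\delta=1/m$ in Theorem~\ref{thm:lower}. Every count in that log is at least $n_\gamma m^{-1/\gamma}\ge cm^{2/3}$. Dividing the counts by a small multiple of $\sqrt m$ and rounding down therefore leaves a log on which $\tau^{\rm log}$ succeeds.

\section{Sample Sizes under Structured Logs}\label{sec:struct}

Given a class of rules and a class of logs, let $n^*$ be the infimum of those $n$ for which one rule succeeds on every flat instance and every log with $n_\gamma\ge n$. We call $mn^*$ the \emph{sample complexity}. We denote it by $T^{\rm log}$ for log-valid rules and all logs, and by $T^{\rm all}$ for source-agnostic rules and all logs.

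\subsection{Paired Logs}\label{sec:pair}

A log is \emph{paired} if it is a sequence of rounds, each of which observes $(x,1)$ and then $(x,2)$ for some $x$. Different contexts may receive different numbers of rounds. Let $T^{\rm pair}$ be the sample complexity of source-agnostic rules on paired logs.

\begin{theorem}\label{thm:rates}
Let $\gamma\in(3/4,1)$ and $m\ge C$, and adopt either criterion. Then
\[
T^{\rm log}\asymp\frac{m^{1/2}}{\delta^2},\qquad
T^{\rm pair}\asymp\frac{m^{2/3}}{\delta^2},\qquad
T^{\rm all}\asymp\frac m{\delta^2}.
\]
The first and third relations hold for $\delta\le cm^{-1/4}$, and the second holds for $\delta\le cm^{-1/2}$.
\end{theorem}

The following rule attains the middle rate. For a large constant $A$, put $B=m^{1/3}$, $n=\lceil A/(B\delta^2)\rceil$ and $\lambda=n/(8B^2)$. For $1\le i\le n$, define weights and forgetting rates by
\[
\nu_i=\frac1n\min\big\{(i/n)^{\gamma-1},B\big\},\qquad b_i=\frac B{\sqrt{ni}} .
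\]
In each context, start from $\Xi_{x,0}=0$ and update
\[
g_{x,i}=b_i\Xi_{x,i-1},\qquad \Xi_{x,i}=\Xi_{x,i-1}+\nu_iD_{x,i}-g_{x,i}.
\]
With the current values of $M_x=\min\{N_x,n\}$ and $\Omega_x=\sum_{i\le M_x}\nu_i$, let
\begin{equation}\label{eq:Qpair}
Q_t=\sum_x\Big\{\sum_{i\le M_x}\big(g_{x,i}D_{x,i}+2\lambda g_{x,i}^2\big)+\frac{\Xi_{x,M_x}^2}{\Omega_x}\Big\}+\frac{\log(1/\alpha)}\lambda .
\end{equation}
The rule $\tau^{\rm pair}$ stops, with any policy, once the sequence sampled so far is paired, covers every context, and satisfies $2Q_t\sum_x\Omega_x^{-1}\le m^2\delta^2$.

The statistic multiplies each new difference by a moving average of recent differences. Optional stopping can bias it only through the last window, and the term $\Xi^2/\Omega$ pays for that bias. Informally, a window covering a fraction $w$ of the observations has bias of order $w/n$ and standard error of order $1/(n\sqrt{wm})$. These balance at $w=m^{-1/3}$.

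\subsection{Logs with Better Overlap}

Raising $\gamma$ excludes logs with many thinly sampled contexts. The price then falls, but it remains polynomial for every finite $\gamma$.

\begin{theorem}\label{thm:overlap}
Let $\gamma\ge1$ and adopt either criterion. As $m\to\infty$, uniformly in $\delta\le cm^{-1/4}$,
\[
T^{\rm log}\asymp\frac{m^{1/2}}{\delta^2},\qquad
T^{\rm all}=\frac{m^{1/2+1/(2\gamma)+o(1)}}{\delta^2}.
\]
\end{theorem}

There is no price when the log is announced in advance. A rule that is valid under one known log becomes source-agnostic if it refuses to stop after any deviation from that log.

\section{Conclusions}\label{sec:concl}

A guarantee that holds for every data source can cost a factor of order $\sqrt m$ in sample size. The loss arises because the data cannot reveal whether attrition was random, so a better statistic cannot remove it. Changes to the protocol can reduce it. Pairing the actions recovers part of the benefit of pooling, and committing to the sampling plan recovers all of it.

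The separation concerns nearly equivalent actions and logs with uneven counts. We do not claim that it occurs on every stream. Our rules need an upper bound on the variances, and their constants have not been optimized. The corresponding price under a structured linear model is not addressed here.

\begin{thebibliography}{99}\small
\bibitem[Adusumilli et~al.(2026)]{AGT} Adusumilli, K., J. Gu, J. Tao. 2026. Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.
\bibitem[Audibert and Bubeck(2009)]{AB} Audibert, J.-Y., S. Bubeck. 2009. Minimax policies for adversarial and stochastic bandits. \emph{COLT}.
\bibitem[Diakonikolas et~al.(2017)]{DKS} Diakonikolas, I., D. M. Kane, A. Stewart. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
\bibitem[Ding et~al.(2026)]{Ding} Ding, M., Q. Zhao, S. Gao, J. Dong. 2026. Unified precision-guaranteed stopping rules for contextual learning. arXiv:2604.07913.
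\bibitem[Garivier and Kaufmann(2016)]{GK} Garivier, A., E. Kaufmann. 2016. Optimal best arm identification with fixed confidence. \emph{COLT}, 998--1027.
\bibitem[Hadad et~al.(2021)]{Hadad} Hadad, V., D. A. Hirshberg, R. Zhan, S. Wager, S. Athey. 2021. Confidence intervals for policy evaluation in adaptive experiments. \emph{PNAS} 118(15), e2014602118.
\bibitem[Ingster and Suslina(2003)]{Ingster} Ingster, Y. I., I. A. Suslina. 2003. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Jourdan et~al.(2023)]{Jourdan} Jourdan, M., R. Degenne, E. Kaufmann. 2023. Dealing with unknown variances in best-arm identification. \emph{ALT}, 776--849.
\bibitem[Kaufmann and Koolen(2021)]{KK} Kaufmann, E., W. M. Koolen. 2021. Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{JMLR} 22(246), 1--44.
\bibitem[Khamaru et~al.(2021)]{Khamaru} Khamaru, K., Y. Deshpande, T. Lattimore, L. Mackey, M. J. Wainwright. 2021. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
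\bibitem[Kong et~al.(2020)]{Kong} Kong, W., G. Valiant, E. Brunskill. 2020. Sublinear optimal policy value estimation in contextual bandits. \emph{AISTATS}.
\bibitem[Lattimore and Szepesv\'ari(2020)]{LS} Lattimore, T., C. Szepesv\'ari. 2020. \emph{Bandit Algorithms}. Cambridge University Press.
\bibitem[Li et~al.(2022)]{Li} Li, Z., L. Ratliff, H. Nassif, K. Jamieson, L. Jain. 2022. Instance-optimal PAC algorithms for contextual bandits. \emph{NeurIPS} 35, 37590--37603.
\bibitem[Molenberghs et~al.(2008)]{Molenberghs} Molenberghs, G., C. Beunckens, C. Sotto, M. G. Kenward. 2008. Every missingness not at random model has a missingness at random counterpart with equal fit. \emph{JRSS B} 70(2), 371--388.
\bibitem[Shahverdikondori et~al.(2026)]{Shah} Shahverdikondori, M., J. Etesami, N. Kiyavash. 2026. Active context selection improves simple regret in contextual bandits. arXiv:2605.20040.
\bibitem[Shen et~al.(2021)]{Shen} Shen, H., L. J. Hong, X. Zhang. 2021. Ranking and selection with covariates for personalized decision making. \emph{INFORMS Journal on Computing} 33(4), 1500--1519.
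\bibitem[Shin et~al.(2019)]{Shin} Shin, J., A. Ramdas, A. Rinaldo. 2019. Are sample means in multi-armed bandits positively or negatively biased? \emph{NeurIPS} 32.
\bibitem[Simchi-Levi et~al.(2024)]{Simchi} Simchi-Levi, D., C. Wang, J. Xu. 2024. On experimentation with heterogeneous subgroups: An asymptotic optimal $\delta$-weighted-PAC design. SSRN 4721755.
\bibitem[Valiant and Valiant(2017)]{VV} Valiant, G., P. Valiant. 2017. An automatic inequality prover and instance optimal identity testing. \emph{SIAM Journal on Computing} 46(1), 429--455.
\bibitem[Wu and Carroll(1988)]{Wu} Wu, M. C., R. J. Carroll. 1988. Estimation and comparison of changes in the presence of informative right censoring by modeling the censoring process. \emph{Biometrics} 44(1), 175--188.
\end{thebibliography}

\newpage
\appendix
{\noindent\LARGE\textbf{Appendix}}

\section{Proofs of Theoretical Claims}

\subsection{Tools for the Lower Bounds}

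We use two standard facts from the random-sign method \citep{Ingster}.
\begin{enumerate}
\item[(F1)] Take $n$ observations from $\mathcal N(s\epsilon,1)$, where $s$ is a fair sign. Their law has $\chi^2$ divergence $\cosh(n\epsilon^2)-1$ from pure noise. By Pinsker's inequality, the laws given $s=1$ and $s=-1$ are within total variation $\epsilon\sqrt n$.
\item[(F2)] Two product laws are within total variation $0.01$ if their components have $\chi^2$ divergences at most $\cosh\theta_x-1$, where $\sum_x\theta_x^2\le10^{-4}$. Indeed, $1+\chi^2$ is multiplicative, $\cosh\theta\le e^{\theta^2/2}$, and total variation is at most $\frac12\sqrt{\chi^2}$.
\end{enumerate}

\begin{lemma}\label{lem:red}
Draw an instance at random. Collect a bounded number of observations by a sampling rule that may depend on the instance. Suppose that each context $x$ in a set $\mathcal S$ has a constant $\epsilon_x>0$ and a label $s_x\in\{-1,0,1\}$, determined by the instance, such that:
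\begin{enumerate}
\item[(i)] for every action $a$, there is a sign $s\in\{-1,1\}$ with $\ell(x,a)\ge\epsilon_x$ on $\{s_x=s\}$;
\item[(ii)] $\Pb(s_x=1)=\Pb(s_x=-1)\ge0.495$, and the laws of the data given these two events are within total variation $0.01$;
\item[(iii)] $\sum_{x\in\mathcal S}p(x)\epsilon_x\ge16\delta$.
\end{enumerate}
Then a rule that is $\PII$-valid under these sampling rules has $\Pb(\tau<\infty)\le0.35$. The same holds for $\PI$ if $\mathcal S$ contains all contexts and every $\epsilon_x$ equals $16\delta$.
\end{lemma}

\begin{proof}
Let $e_x\le1/2$ be the smaller of the posterior probabilities of $s_x=1$ and $s_x=-1$ given all the data. By (ii), $\E e_x\ge0.495\cdot0.99>0.49$. Put $I_x=\mathbf 1\{\tau<\infty,\ \ell(x,\hat\pi(x))\ge\epsilon_x\}$. By (i),
\[
\E I_x\ge\E\big[e_x\mathbf 1\{\tau<\infty\}\big]\ge\tfrac12\Pb(\tau<\infty)-0.01 .
\]
Let $\bar I$ be the average of the $I_x$ with weights proportional to $p(x)\epsilon_x$. By (iii), $\bar I>1/16$ implies that the rule stops with $R(\hat\pi)>\delta$. Hence $\E\bar I\le1/16+\alpha$ under $\PII$. Under $\PI$ we have $\E\bar I\le\alpha$ directly. In both cases, $\Pb(\tau<\infty)\le2(1/16+0.1+0.01)<0.35$.
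\end{proof}

\subsection{Proof of Proposition~\ref{prop:log}}

On a log, the inspection time and the counts $M_x\ge2$ are deterministic. The variables $U_x,U_x'$ are independent, with mean $\Delta_x$ and variance at most $6/M_x$. Hence $\E Q=V:=\sum_xM_x^{2/3}\Delta_x^2$. Since $M_x^{-1/3}\le\sqrt S$,
\[
\operatorname{Var}Q\le\sum_xM_x^{4/3}\Big(\frac{12\Delta_x^2}{M_x}+\frac{36}{M_x^2}\Big)\le12V\sqrt S+36S .
\]
By Chebyshev's inequality, with probability at least $1-\alpha$ we have $|Q-V|\le V/2+12\sqrt S/\alpha$, and therefore
\[
V\le2Q+24\sqrt S/\alpha\le3V+48\sqrt S/\alpha .
\]
Every policy satisfies $R\le m^{-1}\sum_x|\Delta_x|\le\sqrt{SV}/m$. The left inequality thus proves validity.

By monotonicity of power means, $n_\gamma\ge n$ implies $S\le2mn^{-2/3}$. On a flat instance, $V\le n^{2/3}m\delta^2/100$. By the right inequality, the left side of \eqref{eq:logrule} is at most $0.06m^2\delta^2+136m^{3/2}/(\alpha n)\le m^2\delta^2$. \qed

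\subsection{Proof of Lemma~\ref{lem:mimic}}

Let $\omega_j$ denote the observations through stage $j$ in the absence of attrition. For $F\in\{G,H\}$, let $P_F$ be the joint law of $(y_1,y_2,\omega_J)$. Put $\mathcal G_0=\sigma(\omega_0)$ and $\mathcal G_j=\sigma(y_{a_j},\omega_j)$ for $j\ge1$. These $\sigma$-fields are not nested. Let $W_j$ be the density of $P_G$ with respect to $P_H$ on $\mathcal G_j$.

We first compute $W_j$. Write $\rho_q=(G*\phi_q)/(H*\phi_q)$. During stage $j\ge1$, the action other than $a_j$ has $n_{j-1}$ observations. Let $\overline Y$ be their mean.
\begin{itemize}
\item Suppose that $a_j=2$. Given $y_2$, the variable $\overline Y-y_2$ has density $F*\phi_{n_{j-1}}$. The conditional law of the remaining data does not depend on $F$. Hence $W_j=\rho_{n_{j-1}}(\overline Y-y_2)$.
\item Suppose that $a_j=1$. If $L_a$ is the likelihood of the observations of action $a$, then $(y_1,\omega_j)$ has density $L_1(y_1)\int\phi_1(y_1-\Delta)L_2(y_1-\Delta)\,F(d\Delta)$. As a function of $v$, the product $\phi_1(v)L_2(v)$ is proportional to $\phi_q(v-\hat y)$, where $q=n_{j-1}+1$ and $\hat y=n_{j-1}\overline Y/q$. Hence $W_j=\rho_q(y_1-\hat y)$.
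\end{itemize}
In both cases, $W_j$ depends only on $y_{a_j}$ and $\omega_{j-1}$.

Further Gaussian convolution preserves bounds on a density ratio, so $\eta$ is nondecreasing. Thus $|\log W_j|\le\eta(n_j)$ for $j\ge1$. This also holds for $j=0$, because the calculation in the first case expresses $W_0$ as a conditional expectation of a value of $\rho_{n_0}$.

Let a surviving context enter stage $j$ with probability $e^{-h_j}W_j/W_{j-1}$. Since $|\log(W_j/W_{j-1})|\le2\eta(n_j)\le h_j$, part (a) follows.

Put $S_j=e^{-h_1-\cdots-h_j}$, with $S_0=1$ and $S_{J+1}=0$, and set $W_{J+1}=W_J$. Given $(y_1,y_2,\omega_J)$, the probability of reaching stage $j$ telescopes to $S_jW_j/W_0$. For $j<J$, the vector $\omega_j$ is measurable with respect to both $\mathcal G_j$ and $\mathcal G_{j+1}$. Therefore, for bounded $\psi$ and $0\le j\le J$, adaptive attrition under $H$ gives
\begin{align*}
\E\big[\psi(\omega_j);\ \text{the last stage is }j\big]
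&=\E_H\Big[\frac{\psi(\omega_j)}{W_0}\big(S_jW_j-S_{j+1}W_{j+1}\big)\Big]\\
&=(S_j-S_{j+1})\,\E_G\Big[\frac{\psi(\omega_j)}{W_0}\Big].
\end{align*}
Random attrition under $G$ gives $(S_j-S_{j+1})\E_G\psi(\omega_j)$. The likelihood ratio of the two record laws is thus $1/W_0$, which depends only on $\omega_0$. This proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:ratio}}

The second moment of $F_\epsilon$ is $3\epsilon^2\int_0^\infty u^2(1+u)^{-4}du=\epsilon^2$. Put $s=\epsilon\sqrt q$ and rescale the variable to $z=v\sqrt q$. The two smoothed densities become
\[
f_G(z)=(1-\beta)\phi_1(z)+\beta(F_s*\phi_1)(z),\qquad
f_H(z)=f_G(z)+(1-\beta)\phi_1(z)\big(e^{-s^2/2}\cosh(sz)-1\big).
\]
The $\chi^2$ bound follows from $f_G\ge(1-\beta)\phi_1$ and (F1).

Now let $s\le1$. We have $|e^{-s^2/2}\cosh(sz)-1|\le s^2(1+z^2)e^{s|z|}$. A standard normal variable lies in $[-1,1]$ with probability above $1/2$, so $(F_s*\phi_1)(z)\ge\frac34s^3(2+|z|)^{-4}$.

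Put $z_0^2=12\log(e/s)$, and note that $sz_0\le\sqrt{12}$. For $|z|\le z_0$, the first term of $f_G$ gives $|f_H/f_G-1|\le Cs^2\log(e/s)$. For $|z|>z_0$, the second term gives
\[
\Big|\frac{f_H(z)}{f_G(z)}-1\Big|
\le\frac{4}{3\beta s}(1+z^2)(2+|z|)^4e^{|z|}\phi_1(z)
\le\frac C{\beta s}e^{-z^2/4}\le\frac{Cs^2}\beta .
\]
Here $C$ is universal. For small $s$ both bounds are at most $1/2$, and then $|\log(f_H/f_G)|\le2|f_H/f_G-1|$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{Construction.} Put $\epsilon=16\delta$, $\beta=\kappa^2/25600$ and $\gamma'=(1+\gamma)/2$. Take $G$ and $H$ from Lemma~\ref{lem:ratio}. Since $\gamma'<1$, there is a constant $\zeta\in(0,10^{-7}]$ such that $2\eta(q)\le(q\epsilon^2)^{\gamma'}$ whenever $q\epsilon^2\le\zeta$. Let
\[
n_0=\Big\lfloor\frac{0.01}{\epsilon^2\sqrt m}\Big\rfloor\ge2,\qquad
J=\max\{j:n_j\epsilon^2\le\zeta\},\qquad h_j=(n_j\epsilon^2)^{\gamma'} .
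\]
For large $m$ we have $J\ge1$ and $n_J\asymp\delta^{-2}$. Also $\sum_jh_j\le4\sqrt\zeta$, because $\gamma'\ge1/2$.

Run $m$ independent copies of the experiment in Section~\ref{sec:mimic}, stage by stage, visiting the surviving contexts in a fixed order. Let $\Pb_0$ refer to $G$ with random attrition, and let $\Pb_1$ refer to $H$ with adaptive attrition.

\emph{The two laws are close.} By Lemma~\ref{lem:mimic}(b), the $\chi^2$ divergence between the laws of one record equals that between the laws of $\omega_0$. Revealing $y_2$ can only increase it, so it is at most $\cosh(n_0\epsilon^2)-1$ by Lemma~\ref{lem:ratio}. By (F2), the laws of the whole stream are within total variation $0.01$.

\emph{The rule rarely stops.} Under $\Pb_1$, conditioning on the instance leaves an ordinary sampling rule, by Lemma~\ref{lem:mimic}(a). Set $s_x=\pm1$ if $\Delta_x=\pm\epsilon$, and $s_x=0$ otherwise. Given either sign, the context is dropped with probability at most $2\sum_jh_j\le8\sqrt\zeta$. Without attrition, the laws given the two signs are within total variation $\epsilon\sqrt{n_J}\le\sqrt\zeta$, by (F1). With attrition they are therefore within $17\sqrt\zeta<0.01$. Lemma~\ref{lem:red} gives $\Pb_1(\tau<\infty)\le0.35$, and hence $\Pb_0(\tau<\infty)\le0.36$.

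\emph{The log has large effective size.} Work under $\Pb_0$, and let $N_x^{(i)}$ be the value of $N_x$ after stage $i$. A context that completes stage $j$ has $N_x\ge n_j/2$. Thus
\begin{equation}\label{eq:moment}
\E_0\big(N_x^{(i)}\big)^{-\gamma}\le(n_i/2)^{-\gamma}+\sum_{j<i}h_{j+1}(n_j/2)^{-\gamma}.
\end{equation}
Since $h_{j+1}\le2^{-(i-j-1)\gamma'}$ and $\gamma'>\gamma$, the right side is at most $Cn_i^{-\gamma}$. By Markov's inequality, there is a constant $c_1>0$ such that, for each $i$, the effective size after stage $i$ is at least $c_1n_i$ with probability at least $0.99$.

Let $J_0$ be the least index for which $c_1n_{J_0}$ reaches the parameter $n$ of $\tau^{\rm log}$. Since $n\asymp n_0$, the index $J_0$ is bounded by a constant, so $J_0\le J$ for large $m$. Stage $J_0$ ends within $2mn_{J_0}\le C\sqrt m/\delta^2$ observations. The instance is flat with probability at least $0.99$, because $\E_0\Delta_x^2=\kappa^2\delta^2/100$.

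\emph{Conclusion.} With probability at least $0.97$, the instance is flat and the bounds on effective size hold at both $J_0$ and $J$. Under $\Pb_0$, the sampled sequence is independent of the instance and the noise. Conditioning on the sequence and the instance therefore yields a predetermined log with the correct outcome law. At least one such log and instance have the three properties above and satisfy $\Pb(\tau<\infty)\le0.36/0.97<2/5$. Proposition~\ref{prop:log} gives the claim for $\tau^{\rm log}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\emph{Part (a).} We follow the peeling argument of \citet[Lemma 9.3]{LS}. Let $\bar\xi_{x,a,n}$ be the error of the mean of the first $n$ observations of $(x,a)$, and put
\[
Z_x=\max_a\sup_{n\ge1}\big[\,|\bar\xi_{x,a,n}|-w_x(n)\big]_+ .
\]
Fix $u>0$. By the Gaussian maximal inequality, the probability that $\bar\xi_{x,a,n}>w_x(n)+u$ for some $n\in[2^j,2^{j+1})$ is at most
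\[
\exp\Big(-\log_+\frac1{2^{j+1}d_x^2}-2^{j-2}u^2\Big)\le2^{j+1}d_x^2e^{-2^{j-2}u^2}.
\]
The sum over $j\ge0$ is at most $4d_x^2\int_0^\infty e^{-vu^2/4}dv=16d_x^2/u^2$. Hence $\Pb(Z_x>u)\le32kd_x^2/u^2$ and $\E Z_x\le12\sqrt k\,d_x$. By Markov's inequality, the event
\[
\mathcal E=\Big\{\sum_xp(x)Z_x\le\delta/8\Big\}
\]
has probability at least $1-\alpha$. It does not depend on the sampling rule. At all times the selected action has loss at most $r_t(x)+2Z_x$. On $\mathcal E$, the output therefore has regret at most $3\delta/4$.

\emph{Part (b).} All counts $N(x,a)$ are positive. Otherwise, a large shift with a fair sign in an unobserved mean would leave the data unchanged, and Lemma~\ref{lem:red} would contradict success.

Let $a_x^*$ be optimal in context $x$. Write $w_{x,a}=w_x(KN(x,a))$ and
\[
\bar r_x=\max_{b\ne a_x^*}\big[2w_{x,b}+2w_{x,a_x^*}-\ell(x,b)\big]_+ .
\]
The function $w_x$ is nonincreasing. Once every count reaches $KN(x,a)$, we therefore have $r_t(x)\le\bar r_x+2Z_x$. So it suffices to prove that $\sum_xp(x)\bar r_x\le\delta/4$, since the rule then stops on $\mathcal E$.

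Suppose that this inequality fails. For each $x$ with $\bar r_x>0$, consider $a_x^*$ and a maximizing $b$. Let $a_x$ be the one of these two actions with the larger width, and call that width $\bar w_x$. Both actions have loss below $4\bar w_x$, and $\bar r_x\le4\bar w_x$. Choose a minimal set $\mathcal S$ of such contexts with $\sum_{\mathcal S}p(x)\bar w_x>\delta/16$. Either $\mathcal S$ is a singleton or this sum is at most $\delta/8$.

For $x\in\mathcal S$, add $260s_x\bar w_x$ to $y(x,a_x)$, with independent fair signs $s_x$. If $s_x=1$, every action other than $a_x$ has loss at least $256\bar w_x$. If $s_x=-1$, action $a_x$ has loss at least $256\bar w_x$. Conditions (i) and (iii) of Lemma~\ref{lem:red} thus hold with $\epsilon_x=256\bar w_x$.

It remains to show that this perturbation is undetectable on the given log. Put $\Lambda_x=\log(1/(KN(x,a_x)d_x^2))>0$. Then
\[
\theta_x:=N(x,a_x)(260\bar w_x)^2=\frac{4\cdot260^2\Lambda_x}K,
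\qquad
\frac{\bar w_x^2}{d_x^2}=4\Lambda_xe^{\Lambda_x}.
\]
With $z_x=mp(x)\bar w_x/\delta$, the second identity gives
\[
\Lambda_x\le1+2\log(96\sqrt k/\alpha)+2\log_+z_x .
\]
If $\mathcal S$ is not a singleton, then $\sum_{\mathcal S}(\log_+z_x)^2\le\sum_{\mathcal S}z_x\le m/8$. If it is a singleton, we instead use $\Lambda_x\le\log_+(d_x^{-2})\le2\log_+(96\sqrt k\,m/(\alpha\delta))$. In both cases,
\[
\Big(\sum_{\mathcal S}\Lambda_x^2\Big)^{1/2}\le C\big(\sqrt m\log(k/\alpha)+\log_+(1/\delta)\big)
\]
with $C$ universal. For large $C_0$, this gives $\sum_{\mathcal S}\theta_x^2\le10^{-8}$.

By (F1), condition (ii) of Lemma~\ref{lem:red} holds, so the competitor stops with probability at most $0.35$ under the perturbation. By (F2), it stops with probability at least $0.49$. This is a contradiction.

\emph{Part (c).} Here all $d_x$ equal some $d\le\delta/16$. Taking the empirically better action and using $\log_+v\le\sqrt v$ gives
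\begin{equation}\label{eq:rbound}
r_t(x)\le2w_x(N_x)\le4d\,(N_xd^2)^{-3/4}\,\mathbf 1\{N_xd^2<1\}.
\end{equation}
The right side is at most $4d(N_xd^2)^{-\gamma}$. Its average over contexts is at most $4d\le\delta/2$ once $n_\gamma\ge d^{-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

The order of $T^{\rm all}$ follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}(c). Proposition~\ref{prop:log} bounds $T^{\rm log}$ from above. For its lower bound, observe every pair $n_0$ times, with $n_0$ and $\epsilon$ as in Section~\ref{app:lower}. Compare the instance whose means are all zero with the random instance $y(x,1)=s_x\epsilon$, $y(x,2)=0$. For large $m$, (F1), (F2) and Lemma~\ref{lem:red} show that a valid rule stops on the zero instance with probability at most $0.36$. This argument for $T^{\rm log}$ applies to every $\gamma>3/4$. It remains to treat $T^{\rm pair}$.

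\paragraph{Validity of $\tau^{\rm pair}$.}
Given any sampling rule, follow it until it first departs from the paired pattern, and sample in pairs from then on. This can only enlarge the error event, since $\tau^{\rm pair}$ never stops after a departure. We may therefore assume that sampling proceeds in rounds. Given the past rounds and the chosen context, the next difference is normal with mean $\Delta_x$ and variance at most two.

The variables $\Gamma_{x,i}=g_{x,i}+\nu_i\Delta_x$ are predictable. Hence
\[
\exp\Big(-\lambda\sum_x\sum_{i\le M_x}\Gamma_{x,i}(D_{x,i}-\Delta_x)-\lambda^2\sum_x\sum_{i\le M_x}\Gamma_{x,i}^2\Big)
\]
is a supermartingale that starts at one. By Ville's inequality, it stays below $1/\alpha$ with probability at least $1-\alpha$. The recursion for $\Xi$ gives
\[
\sum_{i\le M_x}\Gamma_{x,i}(D_{x,i}-\Delta_x)=\sum_{i\le M_x}g_{x,i}D_{x,i}+\Delta_x\Xi_{x,M_x}-\Omega_x\Delta_x^2 .
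\]
Since $\lambda\nu_i\le1/8$, we have $\lambda\sum_i\Gamma_{x,i}^2\le2\lambda\sum_ig_{x,i}^2+\Omega_x\Delta_x^2/4$. Also $\Delta_x\Xi_{x,M_x}\le\Omega_x\Delta_x^2/4+\Xi_{x,M_x}^2/\Omega_x$. With probability at least $1-\alpha$, it follows that
\begin{equation}\label{eq:pairvalid}
\tfrac12\sum_x\Omega_x\Delta_x^2\le Q_t
\end{equation}
whenever $Q_t$ is defined. By the Cauchy--Schwarz inequality, $(\sum_x|\Delta_x|)^2\le2Q_t\sum_x\Omega_x^{-1}$ on this event. This proves validity.

\paragraph{Success of $\tau^{\rm pair}$.}
Consider a flat instance and the end of a paired log with $n_\gamma\ge n$. Put $u_x=M_x/n$. Then $\sum_xu_x^{-\gamma}\le2m$. Also $u_x\ge m^{-1/\gamma}$, so $u_x^{\gamma-1}\le B$ and $u_x^\gamma\le\Omega_x\le4/3$. The condition on $\delta$ gives $n\ge B^2$, so $b_i\le1$.

Because $\gamma>3/4$, both $\nu_i/b_i$ and $\nu_i^2/b_i$ are nondecreasing. Induction on $\Xi_{x,i}=(1-b_i)\Xi_{x,i-1}+\nu_iD_{x,i}$ yields
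\[
|\E\Xi_{x,i}|\le|\Delta_x|\nu_i/b_i,\qquad \operatorname{Var}\Xi_{x,i}\le2\nu_i^2/b_i .
\]
Hence $|\E g_{x,i+1}|\le|\Delta_x|\nu_i$ and $\E g_{x,i+1}^2\le\Delta_x^2\nu_i^2+2\nu_i^2b_i$. Using $\sum_{i\le n}(i/n)^{2\gamma-5/2}\le n/(2\gamma-3/2)$, we obtain
\begin{align*}
\E\sum_{i\le M_x}g_{x,i}D_{x,i}&\le\Omega_x\Delta_x^2,\\
2\lambda\,\E\sum_{i\le M_x}g_{x,i}^2&\le\frac{\Omega_x\Delta_x^2}4+\frac1{(4\gamma-3)nB},\\
\frac{\E\Xi_{x,M_x}^2}{\Omega_x}&\le\frac{\Delta_x^2u_x^{\gamma-1}}{B^2}+\frac{2u_x^{\gamma-3/2}}{nB}\le\Delta_x^2+\frac{2u_x^{-\gamma}}{nB}.
\end{align*}
Summing in \eqref{eq:Qpair} gives $\E Q_t\le\frac83\sum_x\Delta_x^2+CB^2/n$, where $C$ does not depend on $A$.

The proof of \eqref{eq:pairvalid}, applied at level $\alpha e^{-v}$, shows that $\Pb(Q_t<-v/\lambda)\le e^{-v}$ for $v\ge0$. Thus $\E[Q_t]_+\le\E Q_t+1/\lambda$. Since $B^2/n\le m\delta^2/A$, we have $\E[Q_t]_+\le m\delta^2/8$ for large $A$. With probability at least $1/2$, therefore, $Q_t\le m\delta^2/4$. The rule then stops, because $\sum_x\Omega_x^{-1}\le2m$. Hence $T^{\rm pair}\le Cm^{2/3}/\delta^2$.

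\paragraph{Lower bound for paired logs.}
Put $\epsilon=16\delta$ and $\bar\epsilon=\sqrt2\,\epsilon$. For a small universal constant $c_2$, let
\[
n=\big\lfloor c_2m^{-1/3}/\bar\epsilon^2\big\rfloor,\qquad \vartheta=n\bar\epsilon^2,\qquad f=\frac1{800n}.
\]
The condition on $\delta$ ensures that $\bar\epsilon\le\vartheta\le c_2m^{-1/3}$.

Each context receives at most $n$ steps of two rounds each, and it may be dropped between steps. Under $\Pb_0$, all means are zero and each drop occurs independently with probability $f$. Under $\Pb_1$, the means are $y(x,1)=s_x\epsilon$ and $y(x,2)=0$, with independent fair signs.

Fix a context and omit $x$. The sufficient statistic of step $i$ is $X_i\sim\mathcal N(s\bar\epsilon,1)$. Let $u_i$ be the posterior mean of $s$ on entering step $i$, given the observations and survival so far. Then $u_1=0$, and the posterior mean after the step is
\[
u_i'=\tanh(\operatorname{artanh}u_i+\bar\epsilon X_i).
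\]
Under $\Pb_1$, drop the context with probability $2f/(1+|u_i'|)$ if $s=\operatorname{sgn}u_i'$, and keep it otherwise. Here $\operatorname{sgn}0=1$. Given the observed past, the probability of a drop is exactly $f$. Moreover,
\[
u_{i+1}=\frac{u_i'-f\operatorname{sgn}u_i'}{1-f}.
\]
Attrition thus looks random, but it pulls the posterior mean toward zero.

In what follows, expectations at step $i$ are conditional on reaching that step. This conditioning does not change the law of earlier observations, because the observed drop probability is constant. We have $\E_1[u_i'\mid u_i]=u_i$ and $|u_i'-u_i|\le\bar\epsilon|X_i|$. Taylor's formula for $|u|^3$ gives
\[
\E_1|u_i'|^3\le\E_1|u_i|^3+6\bar\epsilon^2\E_1|u_i|+C\bar\epsilon^3 .
\]
For $a\ge0$, we have $|a-f|^3\le a^3-fa^2+f^3$, as one checks separately for $a\ge f$ and $a<f$. Combine these bounds with $\E_1u_i'^2\ge\E_1u_i^2$ and $6\bar\epsilon^2|u|\le fu^2/2+18\bar\epsilon^4/f$. The result is
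\[
(1-f)^3\E_1|u_{i+1}|^3\le\E_1|u_i|^3-\frac f2\E_1u_i^2+C\Big(\frac{\bar\epsilon^4}f+\bar\epsilon^3+f^3\Big),
\]
where $u_{n+1}$ is defined by the same recursion. Multiply by $(1-f)^{3(i-1)}\in[1/2,1]$ and sum over $i\le n$. The third moments telescope, and $\bar\epsilon\le\vartheta$ gives
\[
\sum_{i\le n}\E_1u_i^2\le Cn\Big(\frac{\bar\epsilon^4}{f^2}+\frac{\bar\epsilon^3}f+f^2\Big)\le Cn\vartheta^2 .
\]

The predictive law of $X_i$ has $\chi^2$ divergence
\[
\cosh\bar\epsilon^2+u_i^2\sinh\bar\epsilon^2-1\le\bar\epsilon^4+2\bar\epsilon^2u_i^2
\]
from $\mathcal N(0,1)$. The drop indicators contribute no divergence. By the chain rule, one record has Kullback--Leibler divergence at most $n\bar\epsilon^4+C\vartheta^3\le C\vartheta^3$, with $C$ universal. The whole stream has divergence at most $Cc_2^3$. For small $c_2$, the two laws are thus within total variation $0.01$.

Given either sign, a context is dropped with probability at most $2fn$. By (F1), the laws given the two signs are within total variation $4fn+\sqrt\vartheta\le0.01$. Lemma~\ref{lem:red} now gives $\Pb_0(\tau<\infty)\le0.36$ for every source-agnostic rule.

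Finally, $\E_0N_x^{-\gamma}\le n^{-\gamma}+f\sum_{i<n}i^{-\gamma}\le Cn^{-\gamma}$. By Markov's inequality, $n_\gamma\ge cn$ with probability at least $0.99$. The rule therefore fails on the zero instance and some paired log with $n_\gamma\ge cn$. Hence $T^{\rm pair}\ge cm^{2/3}/\delta^2$. \qed

\subsection{Proof of Theorem~\ref{thm:overlap}}

The order of $T^{\rm log}$ was established in Section~\ref{app:rates}.

\paragraph{Lower bound.}
Use the construction of Section~\ref{app:lower} with an arbitrary $\gamma'\in(1/2,1)$, and allow the constants to depend on $\gamma'$. The bound $\Pb_0(\tau<\infty)\le0.36$ is unchanged. Since $\gamma>\gamma'$ and $n_J\epsilon^2>\zeta/2$, inequality \eqref{eq:moment} gives
\[
\E_0N_x^{-\gamma}\le C\sum_{j=0}^J(n_j\epsilon^2)^{\gamma'}n_j^{-\gamma}\le Cm^{-\gamma'/2}n_0^{-\gamma}.
\]
As before, the rule fails on some flat instance and some log with $n_\gamma\ge cn_0m^{\gamma'/(2\gamma)}$. Hence $T^{\rm all}\ge cm^{1/2+\gamma'/(2\gamma)}/\delta^2$ for large $m$. The number $\gamma'$ can be taken arbitrarily close to one.

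\paragraph{Upper bound.}
For a large constant $A$, put
\[
n=2\big\lceil A/(\delta^2\sqrt m)\big\rceil,\qquad s^2=4/n,\qquad L=\log(12m/\alpha).
\]
Then $s^2\sqrt m\le2m\delta^2/A$. Let $U_x$ and $U_x'$ average the first and second blocks of $n/2$ differences, whether or not these are ever observed. Their variances are at most $s^2$. For any fixed set $\mathcal I$ of contexts, Chebyshev's inequality shows that, with probability at least $1-\alpha/3$,
\begin{equation}\label{eq:cheb}
\Big|\sum_{\mathcal I}\big(U_xU_x'-\Delta_x^2\big)\Big|\le\frac12\sum_{\mathcal I}\Delta_x^2+\frac{6s^2\sqrt m}\alpha .
\end{equation}

Let $\mathcal S_t=\{x:N_x\ge n\}$. Compute $r_t(x)$ and the policy of Section~\ref{sec:cw} at level $\alpha/3$. Stop with that policy when
\[
m-|\mathcal S_t|\le\frac{\sqrt m}L,\qquad
\sum_{x\in\mathcal S_t}U_xU_x'\le\frac{m\delta^2}{50},\qquad
\frac1m\sum_{x\notin\mathcal S_t}r_t(x)\le\frac\delta4 .
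\]

To prove validity, put $\varrho=s\sqrt{2L}$ and $\mathcal I=\{x:|\Delta_x|<4\varrho\}$. With probability at least $1-\alpha$, three events hold together: the event $\mathcal E$ of Section~\ref{app:upper}, inequality \eqref{eq:cheb} for this $\mathcal I$, and the event that all $U_x,U_x'$ are within $\varrho$ of $\Delta_x$. None of them depends on the sampling rule.

On their intersection, $U_xU_x'\ge\Delta_x^2/2$ outside $\mathcal I$, and $U_xU_x'\le25\varrho^2$ inside $\mathcal I$. Removing the at most $\sqrt m/L$ missing terms from \eqref{eq:cheb} shows that, at the stopping time,
\[
\sum_{x\in\mathcal S_t}\big(\Delta_x^2/2-U_xU_x'\big)\le(6/\alpha+50)s^2\sqrt m\le m\delta^2/50
\]
for large $A$. Thus $\sum_{\mathcal S_t}\Delta_x^2\le4m\delta^2/50$, and these contexts contribute at most $\delta/2$ to the regret. On $\mathcal E$, the other contexts contribute at most $\delta/4+\delta/4$. The rule is therefore source-agnostic.

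Now take a flat instance and the end of a log with $n_\gamma\ge n(\sqrt m\,L)^{1/\gamma}$. Then $\sum_x(n/N_x)^\gamma\le\sqrt m/L$, which gives the first stopping condition. The set $\mathcal S_t$ is deterministic, so for large $A$, inequality \eqref{eq:cheb} gives the second condition with probability at least $1-\alpha/3$. For large $A$ we also have $nd^2\ge m^{-1/2}$, and \eqref{eq:rbound} yields
\[
\frac1m\sum_{x\notin\mathcal S_t}r_t(x)\le\frac{4d}m(nd^2)^{-3/4}\sum_{x\notin\mathcal S_t}(n/N_x)^\gamma\le4d\,m^{-1/8}\le\frac\delta4 .
\]
The rule succeeds, so $T^{\rm all}\le C\sqrt m\,(\sqrt m\log m)^{1/\gamma}/\delta^2$. \qed

\end{document}
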